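# Learning the range from bearings alone: asymptotic normality of the bearings-only filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal filter for a planar target that is driven by Brownian noise and observed through exact or noisy bearings. If the sensor does not manoeuvre, the range is commonly regarded as unobservable. We prove that the filter learns the range, and that the filtering distribution of the entire state merges in total variation with an explicit Gaussian distribution. For the nearly constant velocity model, the optimal relative error in the range after $n$ bearings is of order $n^{-3/8}$ for exact bearings and $n^{-3/32}$ for noisy bearings. One formula gives the sharp constant at every noise level. The result holds for frequent bearings under an arbitrary drift, and, without drift, over a long horizon at a fixed sampling interval. In the second setting the filter forgets its prior, and for noisy bearings no steering of a sensor of bounded speed improves the constant.

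2020 Mathematics Subject Classification: Primary 60G35; Secondary 62M20, 93E11.

## 1. Introduction

A bearings-only sensor measures the direction of a target but not its distance, the *range*. Van der Meulen [17] recently used conditioned diffusions to construct a particle filter for exact bearings. In his experiments the filtering distribution of the range is the main object of interest, and it is found by simulation. Here we determine this distribution when the number of bearings is large.

Fix $k\ge2$. The state $Z_t=(X_t,X_t^{(1)},\dots,X_t^{(k-1)})$ consists of a position $X_t\in\mathbb R^2$ and its first $k-1$ time derivatives, and
$$
dX^{(k-1)}_t=f_t\,dt+\eta\,dW_t. \tag{1}
$$
Here $\eta>0$ is known, $W$ is a planar $(\mathcal F_t)$-Wiener process, $Z_0$ is $\mathcal F_0$-measurable, and $f$ is progressively measurable with locally square integrable paths. This includes the nearly constant velocity model ($k=2$, $f\equiv0$) and the other planar models of [17]. We observe
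$$
Y_i=\theta(X_{i\Delta})+\sigma\xi_i,\qquad i=1,\dots,n, \tag{2}
$$
where $\theta=\operatorname{atan2}$ and the $\xi_i$ are independent standard normal variables, independent of $\mathcal F_\infty$. We allow $\sigma=0$. The filter $\pi_n$ is the law of the state at time $T=n\Delta$ given $Y_1,\dots,Y_n$.

We show that $\pi_n$ is asymptotically Gaussian (Theorem 3.1). When the range is $R$, its posterior variance in this Gaussian approximation is
$$
\tau(R)^2=\frac{\eta^{1/k}}{\sin(\pi/2k)}\left(\frac{R^2\Delta}{J(\kappa)}\right)^{1-1/(2k)},\qquad \kappa=\frac{\sigma R}{\eta\Delta^{k-1/2}}, \tag{3}
$$
with the explicit function $J$ of Definition 3.1. The Gaussian approximation is computed without simulation, and uses neither the drift nor the prior.

### 1.1. Approach

The range determines the roughness of the bearing process. On a short window before $T$, Girsanov's theorem decouples the radial and angular motions, and the bearings become Gaussian given the path of the range. We estimate $R^{-2}$ on short blocks by quadratic forms in the bearings, and pass these estimates through a Kalman–Bucy filter. The resulting error is asymptotically normal (Proposition 5.1).

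It is harder to control the exact filter. We do so without expanding the likelihood. Integration by parts on path space gives a van Trees bound, and our estimator attains it (Proposition 5.2). We then show that attaining this bound forces the *posterior* to be Gaussian in total variation (Lemma 5.1). The angular part is handled by a Riccati argument that is uniform in the noise level.

### 1.2. Related work

For a target of constant velocity the range cannot be found unless the sensor manoeuvres [11]. Model (1)–(2) with $k=2$ is the continuous-time version of the benchmark in [8], for which many approximate filters exist, among them filters in modified polar coordinates [1] and the shifted Rayleigh filter [5]. A deterministic turn of the target can make the range observable [9]. Efficient estimation for parametric trajectories is studied in [6].

The idea that process noise carries information on the range is not new. Bréhard and Le Cadre [4] proposed estimating the ratio of the noise level to the range without a manoeuvre. To our knowledge, neither the rate, nor the constant, nor a limit theorem for the exact filter was known.

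In small-noise filtering, Picard proved efficiency of the extended Kalman filter under detectability conditions [13]. In [14] he constructed approximate filters with two time scales for components that are seen through a quadratic variation, and our estimator has the same architecture. Nelson and Foster [12] optimised volatility filters within the ARCH class. Blockwise Gaussian likelihoods for volatility under noise go back to [7, 15]. The bound in Proposition 5.2 is of the type introduced in [3], and Lemma 5.1 is a conditional version of the principle that nearly minimal Fisher information implies near normality [2, 16].

### 1.3. Outline

Section 2 explains (3) heuristically. Section 3 defines the Gaussian filter and states the results. Section 4 decouples the model, Sections 5 and 6 treat the radial and angular processes, and Section 7 completes the proof. Some proofs are deferred to the appendix.

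### 1.4. Notation

We write $R_t=\|X_t\|$ and $\theta_t=\theta(X_t)$. Bold letters denote *jets*, for example $\mathbf R_t=(R_t,R_t^{(1)},\dots,R_t^{(k-1)})$. Let $\mathcal O$ be the open set of states whose position is not on the half-line $(-\infty,0]\times\{0\}$. On $\mathcal O$ the pair $(\mathbf R,\boldsymbol\theta)$ is a system of coordinates, in which we express $\pi_n$. Off $\mathcal O$ we define it arbitrarily.

For probability measures, $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. Symmetric matrices are ordered by positive semi-definiteness. The standard basis of $\mathbb R^k$ is $e_1,\dots,e_k$, and $B=\sum_{j<k}e_je_{j+1}^\top$. The standard normal distribution function is $\Phi$, and $c,c'$ are positive constants that do not depend on $n$.

## 2. Motivation: where the range enters the bearings

This section is heuristic and is not used in the proofs. For $k=2$ and $f\equiv0$, the motion in polar coordinates is
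$$
dR^{(1)}=R(\theta^{(1)})^2dt+\eta\,dW^\parallel,\qquad d\theta^{(1)}=-\frac{2R^{(1)}\theta^{(1)}}{R}dt+\frac\eta R\,dW^\perp ,
$$
with independent Wiener processes $W^\parallel$ and $W^\perp$. If $\eta=0$, multiplying the path by a constant leaves both the model and the bearings unchanged. This is the classical obstruction. If $\eta>0$, the quadratic variation of $\theta^{(1)}$ reveals $R$.

Freeze $R$ and drop the drift. The second differences of the $Y_i$ are then a stationary Gaussian sequence, whose Fisher information for $\log R$ is $J(\kappa)$ per observation. So the bearings should be worth as much as observing $R$ in white noise of intensity $R^2\Delta/J(\kappa)$. The stationary Kalman–Bucy variance for that problem is (3).

## 3. Asymptotic normality of the filter

### 3.1. The normalised model

Measure time in units of $T$ and length in units of $\eta T^{k-1/2}$. The bearings do not change, and (1) becomes an equation of the same form on $[0,1]$, with $\eta=1$ and drift $\sqrt Tf_{Tt}/\eta$. We therefore consider a sequence of models, indexed by $n$, with $\eta=1$ and $\Delta=1/n$. We also allow the sensor to be displaced, so that
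$$
Y_i=\theta(X_{i/n}-s_i)+\sigma_n\xi_i .
$$

**Assumption 3.1.**

1. $\sigma_n^2/n\to0$.
2. For each $\epsilon>0$ there is a compact $\mathcal K\subset\mathcal O$ with $\liminf_n\mathbb P(Z_1\in\mathcal K)\ge1-\epsilon$.
3. $\int_{u_n}^1\|f_t\|^2dt\to0$ in probability whenever $u_n\to1$.
4. $s_i$ is a function of $Y_1,\dots,Y_{i-1}$, and $\|s_i\|\le c\,\sigma_n/\sqrt n$.

**Definition 3.1.** Let $a(\lambda)=\sum_{j\in\mathbb Z}(\lambda+2\pi j)^{-2k}$ and
$$
J(\kappa)=\frac1\pi\int_{-\pi}^{\pi}\left(1+\frac{\kappa^2}{a(\lambda)}\right)^{-2}d\lambda .
$$
Put $\kappa_n=\sigma_nn^{k-1/2}$ and, for $r>0$,
$$
h(r)=\left(\frac{r^2}{nJ(\kappa_nr)}\right)^{1/(2k)},\qquad H(r)=h(r)^{1/2}\operatorname{diag}\big(h(r)^{k-1},\dots,h(r),1\big).
$$

The time $h(r)$ is the memory of the filter at range $r$. The next lemma is proved in Appendix A.

**Lemma 3.1.** *We have $J(0)=2$, $x^{-4}J(\kappa)\le J(x\kappa)\le J(\kappa)$ for $x\ge1$, and*
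$$
\lim_{\kappa\to\infty}\kappa^{1/k}J(\kappa)=\frac{2k-1}{2k^2\sin(\pi/2k)} .
$$

Thus $J(\kappa)\asymp(1+\kappa)^{-1/k}$, and
$$
N:=nJ(\kappa_n)\asymp\min\{n,(n/\sigma_n^2)^{1/(2k)}\}\to\infty .
$$
Let $\bar h=h(1)=N^{-1/(2k)}$. Then $h(r)\asymp\bar h$ for $r$ in a compact subset of $(0,\infty)$, and $h(r)/h(r')\to1$ when $r/r'\to1$.

Let $P$ be the positive definite solution of $BP+PB^\top+e_ke_k^\top=Pe_1e_1^\top P$, and let $\Lambda=B-Pe_1e_1^\top$. It is classical [10] that the eigenvalues of $\Lambda$ are the roots of $1+(-s^2)^k=0$ in the left half-plane. Hence $P_{11}=-\operatorname{tr}\Lambda=1/\sin(\pi/2k)$. Moreover $\Lambda P+P\Lambda^\top+e_ke_k^\top+Pe_1e_1^\top P=0$, so that $P=P'+P''$ with
$$
P'=\int_0^\infty e^{\Lambda s}e_ke_k^\top e^{\Lambda^\top s}ds,\qquad P''=\int_0^\infty e^{\Lambda s}Pe_1e_1^\top Pe^{\Lambda^\top s}ds. \tag{4}
$$

### 3.2. A Gaussian filter

Let $m=\lceil n\bar h^k\rceil$, $\ell=m/n$, $M=\lceil\bar h^{1/2-k}\rceil$ and $L=M\ell$. Since $N\le2n$, we have $m\to\infty$ and
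$$
\ell\sim\bar h^k,\qquad L\sim\bar h^{1/2},\qquad mJ(\kappa_n)\sim N^{1/2}\to\infty. \tag{5}
$$
Put $t_b=1-(M-b)\ell$. *Block $b$* is the interval $(t_{b-1},t_b]$, for $b=0,\dots,M$.

Take the $m-1$ observations strictly inside block $b$. Let $D_b\in\mathbb R^{m-k-1}$ be the vector of their $k$-th forward differences, multiplied by $n^{k-1/2}$. With $\mathcal B$ the $k$-fold convolution of $\mathbf 1_{[0,1]}$, define the square matrices of order $m-k-1$
$$
G_{ij}=\int\mathcal B(x-i)\mathcal B(x-j)\,dx,\qquad U_{ij}=(-1)^{i-j}\binom{2k}{k+i-j}.
$$
For $r>0$ set
$$
\Sigma=G+\kappa_n^2r^2U,\qquad K=\frac{\Sigma^{-1}G\Sigma^{-1}}{\operatorname{tr}[(\Sigma^{-1}G)^2]},\qquad Q_b(r)=D_b^\top KD_b-\kappa_n^2\operatorname{tr}(KU).
$$
The statistic $Q_b(r)$ estimates $R^{-2}$ on block $b$, and is tuned to the range $r$. Let $\varrho$ be the map that sends the jet of a positive function $v$ to the jet of $v^{-1/2}$.

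**Definition 3.2.**

1. *Pilot.* Let $\hat r=Q_0(1)^{-1/2}$, or $\hat r=1$ if $Q_0(1)\le0$. Write $h=h(\hat r)$ and $H=H(\hat r)$.
2. *Radial part.* Let $Q(t)=Q_b(\hat r)$ for $t$ in block $b\ge1$, and solve
$$
\frac{d\hat{\mathbf v}_t}{dt}=B\hat{\mathbf v}_t+h^{-k-1/2}HPe_1\big(Q(t)-e_1^\top\hat{\mathbf v}_t\big),\qquad \hat{\mathbf v}_{t_0}=0 .
$$
Put $\hat{\mathbf R}=\varrho(\hat{\mathbf v}_1)$, or $\hat{\mathbf R}=0$ if $e_1^\top\hat{\mathbf v}_1\le0$.
3. *Angular part.* Consider the linear model
$$
d\theta^{(k-1)}_t=\hat r^{-1}dW_t^\perp,\qquad Y_i=\theta_{i/n}+\sigma_n\xi_i,\qquad t_0<i/n\le1. \tag{6}
$$
Call a linear function of these observations *unbiased* if, applied to the values of a polynomial of degree less than $k$, it returns the jet of that polynomial at time $1$. Let $\hat{\boldsymbol\theta}$ be the unbiased function with the smallest error covariance under (6), and let $C$ be that covariance. This is the Kalman filter with diffuse initialisation.

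The *Gaussian filter* is $\Gamma_n=N(\hat{\mathbf R},HPH)\otimes N(\hat{\boldsymbol\theta},C)$.

### 3.3. Main result

**Theorem 3.1.** *Under Assumption 3.1, $\hat r/R_1\to1$ in probability and*
$$
\mathbb E\,\|\pi_n-\Gamma_n\|\longrightarrow0 .
$$

The proof occupies Sections 4–7. We now return to the original units, and write $\hat R$ for the estimate of the range.

**Corollary 3.1.** *Let $n\to\infty$ in one of the following settings, with an arbitrary law for $Z_0$.*

* *(a) Frequent bearings. The horizon $T$ and the process (1) are fixed, $\Delta=T/n$, and $\sigma^2/n\to0$.*
* *(b) Long horizon. The constants $\eta$, $\Delta$ and $\sigma$ are fixed, and $f\equiv0$. If $\sigma>0$, bearing $i$ may be taken from any position $s_i$ that is chosen by a fixed rule from the earlier bearings and satisfies $\|s_i\|\le c\,i^{k-1}$.*

*Then $\mathbb E\|\pi_n-\Gamma_n\|\to0$. With $\tau$ as in (3), $(\hat R-R_T)/\tau(R_T)$ converges in law to $N(0,1)$. For all estimators $\tilde R$ and all $x>0$,*
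$$
\limsup_{n\to\infty}\mathbb P\big(|\tilde R-R_T|\le x\,\tau(R_T)\big)\le2\Phi(x)-1 .
$$

*Proof.* We check Assumption 3.1. In (a), stop the drift when $\int\|f\|^2$ reaches a large level and apply Girsanov's theorem. This shows that $Z_T$ has a density, which gives (2) of the assumption. The other conditions are clear. In (b), the normalised state at time $1$ is a fixed nondegenerate Gaussian vector plus a contribution from $Z_0$ that tends to zero. The normalised sensor positions are $O(n^{-1/2})$.

So Theorem 3.1 applies. The variance of the range under $\Gamma_n$ is $P_{11}h^{2k-1}$. In the original units this is $\tau^2$ evaluated at the pilot, and its ratio to $\tau(R_T)^2$ tends to $1$ in probability. The last claim follows because a normal law gives the largest mass to the interval centred at its mean. ∎

For fixed $\sigma$, the optimal relative error $\tau(R_T)/R_T$ is therefore of order $n^{-(2k-1)/(4k)}$ if $\sigma=0$, and of order $n^{-(2k-1)/(8k^2)}$ if $\sigma>0$. In (a), a sensor on a known path $s$ with $s^{(k)}\in L^2$ is covered by applying the result to $X-s$.

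**Example 3.1 (Nearly constant velocity model).** For $k=2$, Lemma 3.1 turns (3) into
$$
\frac{\tau(R)}R=2^{-1/8}\left(\frac{\eta^2\Delta^3}{R^2}\right)^{1/8}\quad(\sigma=0),\qquad
\frac{\tau(R)}R\sim\frac{2^{19/16}}{3^{3/8}}\left(\frac{\eta^2\Delta^3\sigma^6}{R^2}\right)^{1/32}\quad(\kappa\to\infty).
$$
In setting (b), $R_T$ is of order $\eta(n\Delta)^{3/2}$, so the relative errors are of order $n^{-3/8}$ and $(\sigma^2/n)^{3/32}$. In the noisy case the same constant applies to every sensor of bounded speed, however it is steered.

Although the signal in (b) is transient, the filter is stable.

**Corollary 3.2.** *In setting (b), let $\pi_n^\mu$ and $\pi_n^\nu$ be the filters computed from any two priors $\mu$ and $\nu$ for $Z_0$. Then $\mathbb E^\mu\|\pi_n^\mu-\pi_n^\nu\|\to0$.*

*Proof.* Under either prior $Z_\Delta$ has a strictly positive density. By the Markov property, the two laws of the infinite sequence $(Y_i)$ are equivalent. Hence $\|\pi_n^\nu-\Gamma_n\|\to0$ also in $\mathbb P^\mu$-probability, and $\Gamma_n$ does not depend on the prior. ∎

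**Remark 3.1.** Knowledge of $\eta$ is essential: for $f\equiv0$ and a fixed sensor, scaling $\eta$ and $Z_0$ together leaves the law of the bearings unchanged. The results are asymptotic, and the rate for noisy bearings is slow. We do not treat bearings in three dimensions, anisotropic process noise, or observation noise other than that in (2).

## 4. Decoupling the radial and angular processes

From now on we work in the normalised model.

**Lemma 4.1.** *While $Z_t\in\mathcal O$,*
$$
dR_t^{(k-1)}=\beta^\parallel_tdt+dW_t^\parallel,\qquad d\theta_t^{(k-1)}=R_t^{-1}\big(\beta_t^\perp dt+dW_t^\perp\big),
$$
*where $(dW^\parallel,dW^\perp)$ is $dW$ rotated by $-\theta_t$. The drift $\beta=(\beta^\parallel,\beta^\perp)$ satisfies $\|\beta_t\|\le\|f_t\|+F(Z_t)$ for a continuous function $F$ on $\mathcal O$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Differentiating $X=Re^{\mathrm i\theta}$ repeatedly gives
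$$
X^{(k-1)}=e^{\mathrm i\theta}\big(R^{(k-1)}+\mathrm iR\,\theta^{(k-1)}\big)+\Pi,
$$
where $\Pi$ is a smooth function of the derivatives of order at most $k-2$. The processes $R$, $\theta$ and $\Pi$ are differentiable, and their derivatives are continuous functions of $Z$. So $dR^{(k-1)}+\mathrm iR\,d\theta^{(k-1)}$ equals $e^{-\mathrm i\theta}dX^{(k-1)}$ plus a continuous function of $Z$ times $dt$. ∎

**Definition 4.1.** Given a compact $\mathcal K\subset\mathcal O$, fix a smooth $\chi:\mathbb R\to(0,\infty)$ that is constant outside a bounded set and equals $r^{-2}$ on a neighbourhood of the ranges of the states in $\mathcal K$. The *decoupled model* is
$$
dR_t^{(k-1)}=dW_t^\parallel,\qquad d\theta_t^{(k-1)}=\sqrt{v_t}\,dW_t^\perp,\qquad v_t=\chi(R_t),\qquad Y_i=\theta_{i/n}+\sigma_n\xi_i,
$$
with independent Wiener processes $W^\parallel$ and $W^\perp$.

**Lemma 4.2.** *Let $u=u_n\to1$ be observation times, and let $\mathcal P=(Z_u,(Y_i)_{i\le nu})$. For each $\epsilon>0$ there is a compact $\mathcal K\subset\mathcal O$ such that the following holds for large $n$. First, $\mathbb P(Z_u\notin\mathcal K)\le\epsilon$. Second, the joint law of $\mathcal P$, of $(\mathbf R_t,\boldsymbol\theta_t)_{t\in[u,1]}$ and of $(Y_i)_{i>nu}$ changes by at most $4\epsilon$ in total variation if, after time $u$, the true model is replaced by the decoupled model started at $Z_u$.*

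*Proof.* By Assumption 3.1(2,3), $\sup_{t\in[u,1]}\|Z_t-Z_1\|\to0$ in probability. So we can choose $\mathcal K$ such that, for large $n$, $Z$ stays in its interior on $[u,1]$ with probability at least $1-\epsilon$.

On that event, $|\theta(X_{i/n}-s_i)-\theta_{i/n}|\le c\,\sigma_n/\sqrt n$ for $i>nu$. Condition on $\mathcal F_1$ and $\mathcal P$. By the chain rule for relative entropy, setting these $s_i$ to zero changes the law of $(Y_i)_{i>nu}$ by a relative entropy of at most $c^2(1-u)\to0$. If $\sigma_n=0$, the $s_i$ are zero already. So we may assume $s_i=0$ for $i>nu$, at a cost of $\epsilon+o(1)$.

Let $\varsigma$ be the first time after $u$ at which $Z$ is outside the interior of $\mathcal K$ or $\int_u^t\|\beta\|^2$ reaches $\epsilon^2$. Then $\mathbb P(\varsigma\le1)\le2\epsilon$ for large $n$. Define $d\tilde W=\beta\,dt+(dW^\parallel,dW^\perp)$ on $[u,\varsigma)$ and $d\tilde W=dW$ afterwards.

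By Girsanov's theorem there is a measure $\mathbb Q$, equal to $\mathbb P$ on $\mathcal F_u\vee\sigma(\xi)$, under which $\tilde W$ is a Wiener process independent of that $\sigma$-field. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is at most $\epsilon^2/2$, so $\|\mathbb P-\mathbb Q\|\le\epsilon/2$ by Pinsker's inequality. By Lemma 4.1, the decoupled model driven by $\tilde W$ coincides with the true model on $\{\varsigma>1\}$. ∎

Below, conditioning on $R$ means conditioning on the whole radial path. For matrices $G>0$ and $U\ge0$ we write
$$
\mathcal T_\kappa(G,U)=\operatorname{tr}\big[((G+\kappa^2U)^{-1}G)^2\big].
$$
For the matrices of Section 3.2, Lemma A.1 in the appendix gives
$$
|2\mathcal T_\kappa(G,U)-mJ(\kappa)|\le2k+6\qquad\text{for all }\kappa\ge0. \tag{7}
$$

**Lemma 4.3.** *In the decoupled model, given $R$, the $Q_b(r)$ are independent and have the following properties.*

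1. *The mean of $Q_b(r)$ lies between the minimum and the maximum of $v$ on block $b$.*
2. *If $c_1\le r^2v_t\le c_2$ on block $b$, with $0\le c_1\le1\le c_2$, then its variance lies between $c_1^2$ and $c_2^2$ times $2r^{-4}/\mathcal T_{\kappa_nr}(G,U)$.*
3. *Its fourth central moment is at most $15$ times its squared variance.*

*Proof.* By the Peano kernel formula for differences, the $i$-th entry of $D_b$ is
$$
\sqrt n\int\mathcal B\big(n(t-t_{b-1})-i\big)\sqrt{v_t}\,dW_t^\perp
$$
plus $\kappa_n$ times a $k$-th difference of the $\xi$'s. So, given $R$, the $D_b$ are independent and centred Gaussian. Their covariances are $S_b=G_b+\kappa_n^2U$, where
$$
(G_b)_{ij}=\int\mathcal B(x-i)\mathcal B(x-j)\,v_{t_{b-1}+x/n}\,dx .
$$
We have $(\min v)G\le G_b\le(\max v)G$, with the extrema taken over the block. Since $K\ge0$ and $\operatorname{tr}(KG)=1$, the mean $\operatorname{tr}(KG_b)$ satisfies (1).

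The variance $2\operatorname{tr}[(KS_b)^2]$ is monotone in $S_b$. Also $c_1r^{-2}\Sigma\le S_b\le c_2r^{-2}\Sigma$ and $\operatorname{tr}[(K\Sigma)^2]=1/\mathcal T_{\kappa_nr}(G,U)$. This gives (2). Finally, a centred Gaussian quadratic form with eigenvalues $\lambda_j$ has variance $2\sum\lambda_j^2$ and fourth cumulant $48\sum\lambda_j^4$, which gives (3). ∎

## 5. The radial process

In this section and the next we consider the decoupled model on $[t_0,1]$, started from deterministic states $z_n\in\mathcal K$. The pilot is replaced by deterministic numbers $r=r_n$ with $r_n-R_{t_0}\to0$. Thus $h=h(r)\asymp\bar h$ and $H=H(r)$ are deterministic, and
$$
\sup_t|R_t-r|\to0,\qquad \epsilon_n:=\sup_t|r^2v_t-1|\to0\qquad\text{in probability}. \tag{8}
$$

### 5.1. The error of the estimator

**Proposition 5.1.** *$H^{-1}(\mathbf R_1-\hat{\mathbf R})$ converges in law to $N(0,P)$.*

*Proof.* Let $\boldsymbol\delta_t=H^{-1}(\mathbf v_t-\hat{\mathbf v}_t)$ and $E_t=e^{\Lambda(1-t)/h}$. Since $H^{-1}BH=B/h$, we have
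$$
d\boldsymbol\delta_t=h^{-1}\Lambda\boldsymbol\delta_t\,dt+h^{-1/2}e_k\,dv_t^{(k-1)}-h^{-k-1/2}Pe_1(Q(t)-v_t)\,dt .
$$
Therefore
$$
\boldsymbol\delta_1=e^{\Lambda L/h}\boldsymbol\delta_{t_0}+h^{-1/2}\int_{t_0}^1E_te_k\,dv_t^{(k-1)}-h^{-k-1/2}\int_{t_0}^1E_tPe_1(Q(t)-v_t)\,dt. \tag{9}
$$
The first term tends to zero, because $\boldsymbol\delta_{t_0}=O(h^{1/2-k})$, $L/h\asymp h^{-1/2}$ and $\Lambda$ is stable.

*Step 1: the signal term.* We have $dv^{(k-1)}_t=\chi'(R_t)dW_t^\parallel+\alpha_tdt$. Here $\alpha_t$ is a polynomial in the derivatives of $R$ of order less than $k$, with bounded coefficients, so $\sup|\alpha|=O_P(1)$. The drift contributes $O_P(h^{1/2})$ to (9). By (8) and bounded convergence, $\mathbb E\sup_t|\chi'(R_t)+2r^{-3}|^2\to0$. The second term of (9) is thus $-2r^{-3}I_1+o_P(1)$, where
$$
I_1=h^{-1/2}\int_{t_0}^1E_te_k\,dW_t^\parallel .
$$
The vector $I_1$ is a function of $R$ and converges in law to $N(0,P')$.

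*Step 2: the observation term.* The oscillation of $v$ on a block is at most $\ell\sup|v^{(1)}|=O_P(\ell)$. By Lemma 4.3(1), replacing $v_t$ in the last term of (9) by $\mathbb E[Q(t)\mid R]$ causes an error $O_P(h^{1/2-k}\ell)=O_P(h^{1/2})$. What remains is $-2r^{-3}I_2$, where
$$
I_2=\frac{r^3}2\sum_{b=1}^Mw_b\big(Q_b(r)-\mathbb E[Q_b(r)\mid R]\big),\qquad w_b=h^{-k-1/2}\int_{t_{b-1}}^{t_b}E_tPe_1\,dt .
$$
By Lemma 4.3(2), (5), (7) and (8), uniformly in $b$,
$$
\operatorname{Var}(Q_b(r)\mid R)=(1+o_P(1))\frac{4r^{-4}}{mJ(\kappa_nr)}=(1+o_P(1))\frac{4r^{-6}h^{2k}}{\ell}.
$$
Since $\ell/h\to0$ and $L/h\to\infty$, the Riemann sum $\sum_b(h^{2k}/\ell)w_bw_b^\top$ converges to $P''$, and its largest term is $O(\ell/h)$. Lemma 4.3(3) gives Lyapunov's condition. So the conditional law of $I_2$ given $R$ converges weakly to $N(0,P'')$, in probability. By (4),
$$
-\tfrac12r^3\boldsymbol\delta_1=I_1+I_2+o_P(1)\Longrightarrow N(0,P).
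$$

*Step 3: return to the range.* With probability tending to one, $\mathbf R_1=\varrho(\mathbf v_1)$ and the segment from $\mathbf v_1$ to $\hat{\mathbf v}_1$ lies in a fixed compact subset of the domain of $\varrho$. The Jacobian $D\varrho$ is lower triangular, with all diagonal entries equal to $-\frac12v^{-3/2}$. The $(i,j)$ entry of $H^{-1}D\varrho\,H$ is $h^{i-j}(D\varrho)_{ij}$. Hence this matrix equals $-\frac12r^3I+o_P(1)$, uniformly on the segment. It follows that $H^{-1}(\mathbf R_1-\hat{\mathbf R})=-\frac12r^3\boldsymbol\delta_1+o_P(1)$. ∎

### 5.2. Integration by parts

We enlarge the data by revealing the angular jets at the ends of the blocks. On block $b\ge1$, subtract from $\theta$ its Taylor polynomial of degree $k-1$ at $t_{b-1}$. The remainder is
$$
\tilde\theta_t=\int_{t_{b-1}}^t\frac{(t-s)^{k-1}}{(k-1)!}\sqrt{v_s}\,dW_s^\perp .
$$
Let $O_b\in\mathbb R^{m-1+k}$ consist of the numbers $\tilde\theta_{i/n}+\sigma_n\xi_i$ for $t_{b-1}<i/n<t_b$, and of the jet of $\tilde\theta$ at $t_b$. Put
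$$
O=(O_1,\dots,O_M,\xi_{nt_1},\dots,\xi_{nt_M}).
$$
All observations in $(t_0,1]$ are functions of $O$, and so is $\hat{\mathbf R}$. Define $\Xi=P^{-1/2}H^{-1}(\mathbf R_1-\hat{\mathbf R})$.

Call $F(x,o)$ a *test function* if it is bounded and measurable, and continuously differentiable in $x\in\mathbb R^k$ with bounded gradient.

**Proposition 5.2.** *There is a random vector $S\in\mathbb R^k$ with $\limsup_n\mathbb E\|S\|^2\le k$ such that, for all test functions $F$,*
$$
\mathbb E[\nabla_xF(\Xi,O)]=\mathbb E[S\,F(\Xi,O)]. \tag{10}
$$

*Proof.* *Step 1: the identity.* Given $R$, the $O_b$ are independent and centred Gaussian, with covariances $\mathsf S_b=\mathsf G_b[v]+\kappa_n^2\mathsf U$. Here $\mathsf U\ge0$ is a fixed diagonal matrix, and $\mathsf G_b[v]_{ij}=\int g_ig_jv\,dt$, the integral being over the block. The $g_i$ are multiples of the truncated powers $(i/n-t)_+^{k-1}$ and of $1,t_b-t,\dots,(t_b-t)^{k-1}$. They are linearly independent, so $\mathsf G:=\mathsf G_b[1]>0$. Hence $O$ has a conditional density $p(o\mid R)$.

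Let $\psi$ be a smooth function on $[t_0,1]$ that vanishes near $t_0$. For a test function $F$, the Cameron–Martin theorem gives
$$
\mathbb E\int F(\mathbf R_1+\epsilon\boldsymbol\psi_1,o)\,p(o\mid R+\epsilon\psi)\,do=\mathbb E\left[F(\mathbf R_1,O)\,e^{\epsilon\int\psi^{(k)}dW^\parallel-\frac{\epsilon^2}2\int(\psi^{(k)})^2dt}\right].
$$
We may differentiate at $\epsilon=0$. Indeed, for fixed $n$ the $\mathsf S_b$ lie in a compact set of positive definite matrices and have bounded derivatives in $\epsilon$. We obtain
$$
\mathbb E[\boldsymbol\psi_1^\top\nabla_xF(\mathbf R_1,O)]=\mathbb E[S_\psi F(\mathbf R_1,O)],\qquad S_\psi=\int\psi^{(k)}dW^\parallel-\partial_\psi\log p(O\mid R). \tag{11}
$$
The last term has mean zero given $R$. By the formula for the Fisher information of a Gaussian covariance,
$$
\mathbb ES_\psi^2=\int(\psi^{(k)})^2dt+\frac12\sum_{b=1}^M\mathbb E\big\|\mathsf S_b^{-1/2}\mathsf G_b[\chi'(R)\psi]\,\mathsf S_b^{-1/2}\big\|_{\mathrm{HS}}^2. \tag{12}
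$$

*Step 2: the information in one block.* Let $v_*=\min_tv_t$, let $\gamma=\max_t|\chi'(R_t)|$, and let $\psi_b^*$ be the maximum of $|\psi|$ on block $b$. Then
$$
-\gamma\psi_b^*\mathsf G\le\mathsf G_b[\chi'(R)\psi]\le\gamma\psi_b^*\mathsf G,\qquad \mathsf S_b\ge v_*\mathsf G+\kappa_n^2\mathsf U .
$$
If $-A'\le A\le A'$, then $\|A\|_{\mathrm{HS}}\le\|A'\|_{\mathrm{HS}}$, as one sees in an eigenbasis of $A$. Also $\operatorname{tr}[(\mathsf S^{-1}\mathsf G)^2]=\|\mathsf G^{1/2}\mathsf S^{-1}\mathsf G^{1/2}\|^2_{\mathrm{HS}}$ is decreasing in $\mathsf S$. So the squared norm in (12) is at most
$$
(\gamma\psi_b^*/v_*)^2\,\mathcal T_{\kappa_n/\sqrt{v_*}}(\mathsf G,\mathsf U).
$$

Differences of order $k$ annihilate the Taylor polynomial, so $D_b$ is a linear function of $O_b$. Thus $(G,U)$ is the restriction of the pair of quadratic forms $(\mathsf G,\mathsf U)$ to a subspace of codimension $2k$. By Lemma A.1, the trace above is at most $\frac m2J(\kappa_n/\sqrt{v_*})+3k+3$.

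The variables $\gamma$, $v_*$ and $1/v_*$ are bounded. By (8), $\gamma r^3\to2$ and $v_*r^2\to1$ in probability. Use Lemma 3.1, (5), bounded convergence and the identity $mJ(\kappa_nr)/r^2=\ell h^{-2k}$. This gives
$$
\mathbb ES_\psi^2\le\int(\psi^{(k)})^2dt+(1+o(1))\,h^{-2k}\sum_{b=1}^M\ell\,(\psi_b^*)^2. \tag{13}
$$

*Step 3: the choice of $\psi$.* For $x\in\mathbb R^k$ and $s\le0$, let $\mathbf y(s)=Pe^{-\Lambda^\top s}P^{-1}x$. The Riccati equation gives $-P\Lambda^\top P^{-1}=B+e_ke_k^\top P^{-1}$. So $\mathbf y$ is the jet of its first coordinate $y$, and $y^{(k)}=e_k^\top P^{-1}\mathbf y$. By (4),
$$
\int_{-\infty}^0\big((y^{(k)})^2+y^2\big)ds=x^\top P^{-1}(P'+P'')P^{-1}x=x^\top P^{-1}x .
$$

Fix a smooth $\omega$ on $[-1,0]$ that equals $0$ near $-1$ and $1$ near $0$, and take
$$
\psi(t)=h^{k-1/2}\,y\Big(\frac{t-1}h\Big)\,\omega\Big(\frac{t-1}L\Big).
$$
Then $\boldsymbol\psi_1=Hx$. All derivatives of $y$ decay exponentially, $L/h\to\infty$ and $\ell/h\to0$. So the right side of (13) converges to $x^\top P^{-1}x$.

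Let $S_j$ be $S_\psi$ for $x=P^{1/2}e_j$. Then $\limsup\mathbb ES_j^2\le1$, and (11), applied to $F(\Xi,O)$ as a function of $(\mathbf R_1,O)$, is the $j$-th coordinate of (10). ∎

### 5.3. From efficiency to normality

By the van Trees inequality, a vector satisfying the conclusion of Proposition 5.2 cannot have asymptotic second moment smaller than $k$. The next lemma, proved in Appendix B, treats the case of equality.

**Lemma 5.1.** *Let $\Xi,S\in\mathbb R^k$ and $O$ be random vectors, depending on $n$, that satisfy (10) for all test functions. If $\limsup\mathbb E\|S\|^2\le k$ and $\Xi\Rightarrow N(0,I)$, then $\mathbb E\|\mathcal L(\Xi\mid O)-N(0,I)\|\to0$.*

Write $Y$ for the observations in $(t_0,1]$.

**Theorem 5.1.** *$\mathbb E\|\mathcal L(\mathbf R_1\mid Y)-N(\hat{\mathbf R},HPH)\|\to0$.*

*Proof.* Propositions 5.1 and 5.2 and Lemma 5.1 give the claim with $O$ in place of $Y$. Now $\mathcal L(\mathbf R_1\mid Y)$ is the conditional expectation of $\mathcal L(\mathbf R_1\mid O)$ given $Y$, and the Gaussian law is a function of $Y$. The claim follows by convexity of the total variation distance. ∎

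## 6. The angular process

Let $C^0$ be the covariance of $\boldsymbol\theta_1$ given $Y$ in the linear model (6), with $\hat r=r$, when $\boldsymbol\theta_{t_0}$ is known. The following lemma says that this knowledge is forgotten. It is proved in Appendix B.

**Lemma 6.1.** *There are numbers $\epsilon_n'\to0$ with $C^0\ge(1-\epsilon_n')C$.*

**Theorem 6.1.** *$\mathbb E\|\mathcal L(\boldsymbol\theta_1\mid Y,R)-N(\hat{\boldsymbol\theta},C)\|\to0$.*

*Proof.* Condition on $R$, and suppose that $\epsilon_n$ in (8) is less than $1$. The pair $(\boldsymbol\theta_1,Y)$ is Gaussian. Let $\bar{\boldsymbol\theta}$ and $C^R$ be the mean and covariance of $\boldsymbol\theta_1$ given $Y$.

Every linear functional of $(\sqrt v\,dW^\perp,\sigma_n\xi)$ has a variance between $1-\epsilon_n$ and $1+\epsilon_n$ times its variance in model (6). Since $C^R$ and $C^0$ are minimal error covariances of affine functions of $Y$, we get $C^R\ge(1-\epsilon_n)C^0$.

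The error $\boldsymbol\theta_1-\hat{\boldsymbol\theta}$ is centred, because $\hat{\boldsymbol\theta}$ is unbiased. Its covariance is at most $(1+\epsilon_n)C$, and it equals $C^R+\operatorname{Cov}(\bar{\boldsymbol\theta}-\hat{\boldsymbol\theta})$ by orthogonality. With Lemma 6.1,
$$
(1-\epsilon_n)(1-\epsilon_n')C\le C^R\le(1+\epsilon_n)C,\qquad \operatorname{Cov}(\bar{\boldsymbol\theta}-\hat{\boldsymbol\theta})\le(2\epsilon_n+\epsilon_n')C .
$$
So the two Gaussian laws live on the same affine space, also when $\sigma_n=0$ and $C$ is singular. In coordinates on that space in which $C$ is the identity, the differences of their means and of their covariances tend to zero in probability. Hence so does their total variation distance. ∎

## 7. Proof of Theorem 3.1

*Step 1: the pilot.* Apply Lemma 4.2 with $u=t_{-1}$. In the decoupled model $v$ is bounded, so Lemma 4.3, (5) and (7) give $\operatorname{Var}(Q_0(1)\mid R)=O(N^{-1/2})$. On $\{Z_u\in\mathcal K\}$, the conditional mean of $Q_0(1)$ is $R_{t_0}^{-2}+o_P(1)$. Since $\epsilon$ is arbitrary, $\hat r-R_{t_0}\to0$ in probability in the true model. Also $R_1-R_{t_0}\to0$ in probability, and $1/R_1$ is tight. Hence $\hat r/R_1\to1$ in probability.

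*Step 2: the decoupled model.* Consider the decoupled model started at time $t_0$ from $z$, with pilot value $r$. Let $\mathcal D_n(z,r)$ be the expected distance between $\mathcal L(\mathbf R_1,\boldsymbol\theta_1\mid Y)$ and $\Gamma_n$. It equals the distance between the law of $(Y,\mathbf R_1,\boldsymbol\theta_1)$ and the law obtained by redrawing $(\mathbf R_1,\boldsymbol\theta_1)$ from $\Gamma_n$.

Redraw first $\boldsymbol\theta_1$ and then $\mathbf R_1$. The first operation changes the law by at most the quantity in Theorem 6.1, and the second by the quantity in Theorem 5.1. Thus $\mathcal D_n(z_n,r_n)\to0$ whenever $z_n\in\mathcal K$ and $r_n$ minus the range of $z_n$ tends to zero.

*Step 3: conclusion.* In the same way, $\mathbb E\|\pi_n-\Gamma_n\|$ is the distance between the joint law of all observations and the final state, and the law obtained by redrawing that state from $\Gamma_n$. By Lemma 4.2 with $u=t_0$, passing to the decoupled model changes this distance by at most $8\epsilon$.

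Adding $Z_{t_0}$ to the observations can only increase the distance. Since $\hat r$ is a function of $\mathcal P$, we obtain
$$
\mathbb E\|\pi_n-\Gamma_n\|\le9\epsilon+\mathbb E\big[\mathcal D_n(Z_{t_0},\hat r)\,\mathbf 1\{Z_{t_0}\in\mathcal K\}\big]
$$
for large $n$. The last term tends to zero by Steps 1 and 2 and bounded convergence. As $\epsilon$ is arbitrary, the proof is complete. ∎

## Appendix A. Some results on $J$

*Proof of Lemma 3.1.* The first two claims are immediate from the definition. On $[-\pi,\pi]$ we have $\lambda^{-2k}\le a(\lambda)\le c\lambda^{-2k}$, and $\lambda^{2k}a(\lambda)\to1$ as $\lambda\to0$. Substitute $\lambda=\kappa^{-1/k}x$ and use dominated convergence. This gives
$$
\kappa^{1/k}J(\kappa)\to\frac1\pi\int_{\mathbb R}(1+x^{2k})^{-2}dx ,
$$
a beta integral with the stated value. ∎

**Lemma A.1.**

1. *Let $\mathsf G>0$ and $\mathsf U\ge0$ be quadratic forms, and let $G$ and $U$ be their restrictions to a subspace of codimension $j$. Then $0\le\mathcal T_\kappa(\mathsf G,\mathsf U)-\mathcal T_\kappa(G,U)\le j$.*
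2. *The matrices $G$ and $U$ of Section 3.2 satisfy (7).*

*Proof.* (1) We have $\mathcal T_\kappa(G,U)=\sum_i(1+\kappa^2\mu_i)^{-2}$, where $\mu_1\le\mu_2\le\cdots$ are the eigenvalues of $U$ relative to $G$. By the min-max principle, the eigenvalues $\mu_i'$ of the larger pair satisfy $\mu_i'\le\mu_i\le\mu'_{i+j}$. The summand is decreasing in $\mu_i$ and takes values in $[0,1]$, which gives the claim.

(2) Both matrices are Toeplitz, with entries that vanish for $|i-j|>k$. The symbol of $U$ is $|1-e^{\mathrm i\lambda}|^{2k}$. By Poisson summation, the symbol of $G$ is $|1-e^{\mathrm i\lambda}|^{2k}a(\lambda)$, which extends to a positive continuous function.

The matrices are therefore principal submatrices, of codimension $k+1$, of the $m\times m$ circulant matrices with these symbols. For the circulant pair,
$$
\mathcal T_\kappa=\sum_{j=0}^{m-1}\big(1+\kappa^2/a(2\pi j/m)\big)^{-2},\qquad a(0)=\infty .
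$$
As $a$ is convex on $(0,2\pi)$, the function being summed has total variation at most $2$. So the sum differs from $\frac m2J(\kappa)$ by at most $2$. Now apply (1). ∎

## Appendix B. Proofs

### B.1. Proof of Lemma 5.1

Let $\zeta\sim N(0,I)$ and $\rho>0$. Choose a smooth $\omega:\mathbb R^k\to[0,1]$ that equals $1$ for $\|x\|\le\rho$, vanishes for $\|x\|\ge2\rho$, and satisfies $\|\nabla\omega\|\le2/\rho$. Put $\varphi(x)=x\,\omega(x/2)$. By (10),
$$
\mathbb E\|S-\varphi(\Xi)\|^2=\mathbb E\|S\|^2-2\,\mathbb E\operatorname{div}\varphi(\Xi)+\mathbb E\|\varphi(\Xi)\|^2 .
$$
The functions $\varphi$ and $\operatorname{div}\varphi$ are bounded and continuous, and $\mathbb E\operatorname{div}\varphi(\zeta)=\mathbb E\,\zeta^\top\varphi(\zeta)$. Therefore
$$
\limsup_n\mathbb E\|S-\varphi(\Xi)\|^2\le\mathbb E\|\zeta-\varphi(\zeta)\|^2\le\mathbb E\big[\|\zeta\|^2;\|\zeta\|>2\rho\big]. \tag{14}
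$$

Let $g(x,o)$ be smooth and compactly supported, with $|g|\le1$, and put $\bar g(x,o)=g(x,o)-\mathbb Eg(\zeta,o)$. Let $(T_t)$ be the Ornstein–Uhlenbeck semigroup acting on $x$, and define $F=-\int_0^\infty\nabla T_tg\,dt$. The coordinates of $F$ are test functions, and $\operatorname{div}F-x^\top F=\bar g$. Mehler's formula gives $\|\nabla T_tg\|\le e^{-t}(1-e^{-2t})^{-1/2}$, so $\|F\|\le\pi/2<2$.

Since $\varphi(x)=x$ on the support of $\omega$,
$$
\omega\bar g=\operatorname{div}(\omega F)-\omega\varphi^\top F-\nabla\omega^\top F .
$$
Evaluate at $(\Xi,O)$, take expectations and apply (10). This yields
$$
|\mathbb E\bar g(\Xi,O)|\le2\,\mathbb E\|S-\varphi(\Xi)\|+4/\rho+2\,\mathbb P(\|\Xi\|>\rho).
$$
The supremum of the left side over $g$ is $2\,\mathbb E\|\mathcal L(\Xi\mid O)-N(0,I)\|$. Let $n\to\infty$, use (14), and then let $\rho\to\infty$. ∎

### B.2. Proof of Lemma 6.1

Let $q=\max\{1,\lceil(\kappa_nr)^{1/k}\rceil\}$. Measure time in units of $q/n$ and the angle in units of $r^{-1}(q/n)^{k-1/2}$. Then $\theta^{(k-1)}$ is a standard Wiener process, and the observations have spacing $1/q$ and noise variance $\tilde\sigma^2=(\kappa_nr)^2q^{1-2k}$. By the choice of $q$,
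$$
\tilde\sigma^2\le q,\qquad\text{and}\qquad\tilde\sigma^2\ge4^{-k}q\quad\text{if }q\ge2 .
$$

A *round* is a time interval of length $k$, say $[0,k]$, with the observations at $0,1/q,\dots,k-1/q$. Let $\Psi(A)$ be the covariance of $\boldsymbol\theta_k$ given these observations, when $\boldsymbol\theta_0$ is Gaussian with covariance $A$. It is the minimum, over all linear predictors, of increasing affine functions of $A$. Hence $\Psi$ is increasing and concave.

*Step 1: an upper bound.* Average the observations over each of the intervals $[j,j+1)$, $0\le j<k$. The averaged noises have variance $\tilde\sigma^2/q\le1$.

The linear map from polynomials of degree less than $k$ to their $k$ averages is invertible, because a polynomial with vanishing averages has a zero in each of $k$ disjoint intervals. The same holds for the limit of this map as $q\to\infty$, so the inverses are bounded uniformly in $q$. Fitting a polynomial to the averages therefore gives an unbiased predictor of $\boldsymbol\theta_k$ with error covariance $\bar C\le cI$. Its error does not involve $\boldsymbol\theta_0$, so $\Psi(A)\le\bar C$ for every $A$.

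*Step 2: a lower bound.* If $q=1$, the Wiener increments on $[k-1,k]$ are independent of the observations of the round, and hence $\Psi(0)\ge c'I$.

If $q\ge2$ and $\boldsymbol\theta_0=0$, the observations have the form $\mathcal Aw+\tilde\sigma\xi$, with $w$ white noise on $[0,k]$ and $\|\mathcal A\|^2_{\mathrm{HS}}=\sum_i\operatorname{Var}\theta_{i/q}\le cq$. The conditional covariance operator of $w$ is
$$
(I+\mathcal A^*\mathcal A/\tilde\sigma^2)^{-1}\ge(1+4^kc)^{-1}I .
$$
So again $\Psi(0)\ge c'I$. In both cases $\Psi(0)\ge c_0\bar C$, for a constant $c_0\in(0,1)$ that depends only on $k$.

*Step 3: contraction.* For $x\in[0,1]$, concavity and the two bounds give
$$
\Psi(xA)\ge x\Psi(A)+(1-x)\Psi(0)\ge\big(x+(1-x)c_0\big)\Psi(A).
$$
By induction, $\Psi^j(0)\ge(1-(1-c_0)^j)\,\Psi^{j-1}(\bar C)$ for $j\ge1$.

The window $(t_0,1]$ contains $j=\lfloor(nL-1)/(kq)\rfloor$ consecutive rounds that end at time $1$. Since $q\asymp1/J(\kappa_n)$, we have $j\asymp NL\to\infty$. Let $\Psi_0$ be the covariance update for the last observation $Y_n$. It is increasing and satisfies $\Psi_0(xA)\ge x\Psi_0(A)$ for $x\in[0,1]$.

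Revealing the jet at the start of the first round shows that $C^0\ge\Psi_0(\Psi^j(0))$. On the other hand, apply the predictor of Step 1 to the first round and continue with the Kalman recursion. The result is an unbiased linear function of the observations, so $C\le\Psi_0(\Psi^{j-1}(\bar C))$. The lemma follows with $\epsilon_n'=(1-c_0)^j$. ∎
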